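# How Much Must a Seller of Information Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer wants to learn which of $n$ answers is correct from a seller whose beliefs also depend on a secret. Payments based on the answer alone may fail, while asking for her whole belief gives the secret away. We study how much she must reveal when she chooses from a fixed menu of payment schemes, a model that includes every deterministic dialogue. We assume that any two answers can be separated by a bet with margin $\gamma$, measured relative to the range of the bet's expected value.

We first consider mechanisms that never fail. Here $n-1$ bits always suffice, and for $\gamma\le 1/32$ some problems require $\Omega(\min\{n,\sqrt n/\gamma\})$ bits. Thus even a constant margin can force a menu of size $2^{\Omega(\sqrt n)}$.

We then allow failure, and the cost drops exponentially. For large $n$, margins $n^{-1/300}\le\gamma\le 1/32$, and every success probability between $n^{-1/300}$ and $1-1/n$, the worst-case cost is $\Theta(\gamma^{-2}\log^2 n)$ bits. For constant success probability, the same bound holds for the Shannon information disclosed about the secret.

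## 1 Introduction

An expert who sells one fact usually knows many others, and would prefer to keep them. The buyer can check the fact only statistically, and the bets that the expert will accept depend on everything she knows. Her unsold knowledge can therefore spoil the incentives for the sale.

Zohar and Rosenschein [1] formalized this tension as *partial revelation*. They showed that a payment scheme based only on the reported answer may be unable to work for all secrets, and that maximizing its probability of success is NP-hard. They rejected the classical remedy, direct revelation, because it makes the seller hand over the goods she trades in. Between these extremes are mechanisms that ask for the answer and a little more. We ask how much more is needed.

### 1.1 An Example Scenario

A club wants to hire the champion of a league, meaning the player who is the favorite against every opponent. A scout knows the odds of all matches, but is selling only the name. The club will later observe one random match.

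With two players, a bet on the named player works. With three, this rule can fail. Suppose that A beats each of B and C with probability 0.6, and that B always beats C. Then A is the champion, but the scout earns more by naming B.

The club could have the scout predict a knockout tournament, which reveals $n-1$ bits. Since the champion has a clear edge in every match, one might expect that much less would do.

### 1.2 Contribution

Let $M_\theta(n,\gamma)$ be the worst-case menu size needed for success probability $\theta$, with $n$ answers and margin $\gamma$. Its logarithm is the length of the seller's message. Throughout, $n\ge2$ and $0<\gamma\le1/32$.

1. **Certainty is expensive.** We prove $\Omega(\min\{n,\sqrt n/\gamma\})\le\log_2M_1\le n-1$. The bounds match when $\gamma=O(n^{-1/2})$.

2. **Allowing failure saves an exponential factor.** For large $n$, $\gamma\ge n^{-1/300}$ and $n^{-1/300}\le\theta\le1-1/n$, we prove
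$$\log M_\theta(n,\gamma)=\Theta(\gamma^{-2}\log^2 n).$$
In this range, succeeding rarely costs as much as succeeding almost always, up to a constant factor.

3. **Small margins remove the saving.** We prove $\log M_{3/4}=\Omega(\min\{n,\gamma^{-2}\})$.

All the lower bounds hold in the scouting example, with $n(n-1)$ observable outcomes and finitely many secrets.

### 1.3 Structure of the Paper

Section 2 gives background, and Section 3 defines the model and develops its geometry. Section 4 constructs menus. Sections 5 and 6 give lower bounds for menus that never fail and for menus that may fail. We conclude in Section 7. Two proofs appear in appendices.

## 2 Background

### 2.1 Related Work

Lambert and Shoham [2] showed that a finite-valued property of a belief can be elicited directly exactly when its level sets form a power diagram; see also [3, 4]. Our question is how many cells a power diagram needs in order to refine given sets of beliefs. Elicitation complexity [5, 6] also studies enlarged reports, but counts real coordinates rather than bits. We know of no earlier bounds of the kind above for pairwise separable answers.

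Menu size is a standard complexity measure for auctions [7, 8], and Fadel and Segal [9] studied the communication needed to provide incentives. The closest lower bounds are those of Rubinstein and Zhao [10], who separate the cost of incentivizing an auction from that of computing it, by counting protocols against a large family of priors. Our bounds concern an explicit family in which every pair of answers is easy.

Several ingredients come from elsewhere. Our second upper bound implements the algorithm of Grigoriadis and Khachiyan [11] for matrix games. Daskalakis and Papadimitriou [12] used a hidden set of strategies to bound oblivious searches for equilibria. The prices in Section 5 are in the spirit of duality for Bayesian persuasion [13]. Proposition 1 is a variant of the principle that large convex sets have large sections [14]. Nazarov [15] and Kane [16] bound the surface area and sensitivity of one polytope; Proposition 4 treats a whole partition, whose surface area can be large. Proposition 5 uses a splitting argument of Montgomery-Smith [17].

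### 2.2 Probabilistic Tools

We write $|\cdot|$ for the Euclidean norm, and use three standard facts.

**(F1)** If $Ee^{\langle q,\zeta\rangle}\le e^{b|q|^2/2}$ for all $q$, then $|E[\zeta\mid\mathcal E]|^2\le2b\ln(1/\Pr\mathcal E)$ for every event $\mathcal E$ of positive probability. This follows from Jensen's inequality.

**(F2)** If $U$ is uniform on $[-1,1]^d$, then $\Pr(\langle q,U\rangle\ge|q|/4)\ge1/11$. Indeed, $Z=\langle q,U\rangle$ is symmetric, $EZ^2=|q|^2/3$, and $EZ^4\le3(EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr(Z\ge|q|/\sqrt{12})\ge3/32$.

**(F3)** If $z$ is Bernoulli with mean $\alpha<1/2$, then
$$Ee^{t(z-\alpha)}\le\exp\left(\frac{(1-2\alpha)t^2}{4\ln((1-\alpha)/\alpha)}\right).$$
This is the Kearns–Saul inequality [18].

## 3 The Partial Revelation Scenario

The seller knows an answer $X\in\{1,\dots,n\}$ and a secret $S$ with finitely many values. Together they determine her belief $p$ about an outcome in a finite set $\Omega$, which the buyer observes later. She maximizes her expected payment.

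Only the joint distribution of $(X,p)$ matters, so we call any finitely supported distribution of such pairs a *problem*. Every problem arises with $X$ independent of $S$: let $S$ list one conditionally sampled belief for each answer.

### 3.1 The Requirements from the Mechanism

**Definition 1.** A *menu* consists of $m$ payment vectors $u_a\in\mathbb R^\Omega$, called items, each labelled with an answer. It *succeeds* at $(x,p)$ if every item maximizing $u_a\cdot p$ has label $x$. Its *confidence* is its probability of success.

With one item per answer, this is the truth-telling requirement of the single-use mechanisms in [1]. Suppose that the confidence is one and no secret determines $X$. Then learning $X$ has positive value to the seller, so scaling and shifting the payments also gives the investment and individual rationality constraints of [1].

A deterministic dialogue is a menu whose items are its transcripts. Our lower bounds also cover menus drawn at random before the seller speaks, and lotteries over payments after she finishes. They do not cover protocols that toss fresh coins between her messages. This restriction is substantive, as such coins can save a great deal of communication [10].

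**Definition 2.** A problem has *margin* $\gamma$ if there are bets $t_{ij}=-t_{ji}\in\mathbb R^\Omega$ such that every $(x,p)$ in its support satisfies
$$|t_{ij}\cdot p|\le1\quad\text{for all }i,j,\qquad t_{xj}\cdot p\ge\gamma\quad\text{for all }j\ne x.$$
We let $M_\theta(n,\gamma)$ be the least $m$ such that every problem with at most $n$ answers and margin $\gamma$ has a menu with at most $m$ items and confidence at least $\theta$.

The margin is positive exactly when each pair of answers, taken alone, can be elicited with no extra disclosure. We normalize expected values rather than realized payments, since the existence of a menu is unaffected by invertible affine changes of the beliefs.

### 3.2 The Scouting Problems

Let $\Omega$ consist of the ordered pairs of distinct players, with $(i,j)$ meaning that $i$ beat $j$. An antisymmetric matrix $y$ with entries in $[-1,1]$ defines the belief
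$$p_y(i,j)=\frac{1+y_{ij}}{n(n-1)}.$$
There are bets with $t_{ij}\cdot p_y=y_{ij}$. Call $w$ the *champion* of $y$ if $y_{wj}\ge\gamma$ for all $j\ne w$. Any problem supported on champions and their matrices has margin $\gamma$.

We often give each player a strength $z_i$ and each pair an adjustment $\sigma_{ij}=-\sigma_{ji}$. A point $\xi=(z,\sigma)\in\mathbb R^D$, where $D=n+\binom n2$, defines
$$y_{ij}(\xi)=2\gamma(z_i-z_j)+\sigma_{ij}/2.\tag{1}$$
The expected payment of item $a$ is an affine function $\ell_a(\xi)$, which we extend to all of $\mathbb R^D$. The points at which it is a best item form a convex polyhedron, its *cell*.

It suffices to prove lower bounds for continuous distributions. For a fixed menu size, the success events are Boolean combinations of boundedly many halfspaces and conditions on $x$, so they have finite VC dimension. By uniform convergence [19], some finite sample approximates all their probabilities to any prescribed positive accuracy. The case $\theta=1$ needs a separate argument, which we give in Section 5.

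### 3.3 The Geometry of Large Cells

A likely cell can be very thin, but only in a few directions.

**Proposition 1.** *Let $\xi=\zeta+\tau g$, where $\tau>0$, $\zeta$ is a bounded random vector, and $g$ is an independent standard Gaussian vector. Suppose that $\xi$ lies in a closed convex set $C$ on an event $\mathcal E$ of probability $\mu>0$. Put $c=E[\xi\mid\mathcal E]$. There is a subspace $V$ with $\dim V\le\ln(2/\mu)$ such that*
$$c+v+v'\in C\quad\text{whenever}\quad v\perp V,\quad|v|\le\tau/48,\quad|v'|\le\mu\tau/14.$$

*Proof.* Let $h(q)=\sup_{x\in C}\langle q,x-c\rangle$. Given $\mathcal E$, the variable $\langle q,\xi-c\rangle$ has mean zero, so its mean absolute value is at most $2h(q)$.

For as long as possible, choose vectors $q_1,\dots,q_d$ such that $h(q_i)<\tau/24$ and $q_i$ is at distance one from the span of its predecessors. Let $V$ be their span. When we stop, $h(q)\ge(\tau/24)\operatorname{dist}(q,V)$ for all $q$.

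By Markov's inequality, the vector $(\langle q_i,\xi-c\rangle)_{i\le d}$ lies in the $\ell_1$ ball of radius $d\tau/6$ with probability at least $\mu/2$. That ball has volume at most $(e\tau/3)^d$. The $q_i$ have Gram determinant one, so the vector has density at most $(\tau\sqrt{2\pi})^{-d}$. Hence
$$\mu/2\le\left(\frac{e}{3\sqrt{2\pi}}\right)^d\le e^{-d}.$$

The same argument for a single unit vector gives $\mu/2\le8h(q)/(\tau\sqrt{2\pi})$. Thus $h(q)\ge\mu\tau|q|/7$ for all $q$. Averaging our two bounds on $h$ gives $h(q)\ge\langle q,v+v'\rangle$ for all $q$, as required. □

## 4 Constructing Menus

A *questionnaire* is a finite rooted tree with a payment vector on each edge and an answer at each leaf. A path is *greedy* for $p$ if each of its edges has the highest expected payment among the edges leaving the same node.

**Proposition 2.** *Given finitely many beliefs, a questionnaire can be turned into a menu with one item per leaf, such that every best item corresponds to a greedy path.*

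*Proof.* For a path with vectors $v_1,v_2,\dots$, pay $\sum_d\eta^dv_d$. If the path first fails to be greedy at depth $d$, switching to a best edge there gains at least $b\eta^d-O(\eta^{d+1})$. By finiteness, $b>0$ can be chosen uniformly. Take $\eta$ small. □

**Theorem 1.** *We have $M_1(n,\gamma)\le2^{n-1}$. For $0<\delta<1$,*
$$M_{1-\delta}(n,\gamma)\le(2n)^T,\qquad T=\lceil2\gamma^{-2}\ln(n/\delta)\rceil.$$

The second menu has the scout name a shortlist, each new player being chosen for a good record against those already named.

*Proof.* For the first bound, run a knockout. The current holder $i$ meets the next player $j$, and the seller chooses between $t_{ij}$ and $t_{ji}$, thereby naming the new holder. On a greedy path the true answer wins every match it plays. Apply Proposition 2.

For the second bound, write $y_{ij}=t_{ij}\cdot p$, with $y_{ii}=0$. Draw independent standard Gumbel variables $G_{k,i}$ in advance. In round $k\le T$, having named $i_1,\dots,i_{k-1}$, the seller chooses $i$ on an edge that pays the constant $G_{k,i}$ plus $\gamma\sum_{s<k}t_{i,i_s}$.

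Fix $(x,p)$, and put
$$W_k(i)=\exp\Big(\gamma\sum_{s\le k}y_{i,i_s}\Big),\qquad\Phi_k=\sum_iW_k(i).$$
The greedy choice is almost surely unique. By the Gumbel-max identity, it equals $i$ with conditional probability $q_i=W_{k-1}(i)/\Phi_{k-1}$. Antisymmetry gives
$$E[\Phi_k\mid\text{past}]=\Phi_{k-1}\sum_{i,j}q_iq_j\cosh(\gamma y_{ij})\le e^{\gamma^2/2}\Phi_{k-1}.$$
If $x$ is never named, then $\Phi_T\ge e^{\gamma^2T}$. This has probability at most $ne^{-\gamma^2T/2}\le\delta$.

By averaging, some fixed choice of the $G_{k,i}$ yields a unique greedy shortlist containing $X$ with probability at least $1-\delta$. Finish with a knockout on the shortlist, and apply Proposition 2. □

## 5 Menus That Never Fail

One might hope to remove the randomness from the shortlist and obtain certainty at a similar cost. This is impossible.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that*
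$$\ln M_1(n,\gamma)\ge c_0\min\{n,\sqrt n/\gamma\}.$$

We want one cell that is wide enough to contain two champions. A Gaussian of large variance finds wide cells, but they may lie outside the set of valid beliefs. We therefore first adjust the payments to pull the cells back. Let $\mathcal B=[-1,1]^D$, and note that (1) maps $\mathcal B$ to valid matrices.

**Proposition 3.** *Let $\ell_1,\dots,\ell_m$ be affine functions and let $G$ be a centered Gaussian vector. There are an item $a$, a closed convex set $C$, and an event $\mathcal E$ of probability at least $1/m$, possibly using auxiliary randomness, such that:*

1. *$G\in C$ on $\mathcal E$, and $c=E[G\mid\mathcal E]$ lies in $\mathcal B$.*
2. *Item $a$ is a best item at every $\xi\in C\cap\mathcal B$ that agrees with $c$ on the coordinates where $|c_i|=1$.*

*Proof.* Give each item a price vector $\lambda_a\in\mathbb R^D$, and set
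$$\tilde\ell_a(\xi)=\ell_a(\xi)+\|\lambda_a\|_1-\langle\lambda_a,\xi\rangle.$$
Then $\tilde\ell_a\ge\ell_a$ on $\mathcal B$. For a measurable map $\varphi$ from $\mathbb R^D$ to distributions on items, let
$$F(\lambda,\varphi)=\sum_aE[\varphi_a(G)\tilde\ell_a(G)].$$

This function is convex and continuous in $\lambda$. It is affine and weak\*-continuous in $\varphi$, which ranges over a weak\*-compact convex set. Moreover,
$$\max_\varphi F(\lambda,\varphi)\ge\max_a\big(\ell_a(0)+\|\lambda_a\|_1\big),$$
so the left side attains its minimum. The minimax theorem [20] now gives a saddle point $(\lambda,\varphi)$.

Draw an item from $\varphi(G)$. Let $a$ be the likeliest item, $\mathcal E$ the event that it is drawn, and $C=\{\xi:\tilde\ell_a(\xi)\ge\tilde\ell_b(\xi)\text{ for all }b\}$. Optimality of $\varphi$ gives $G\in C$ almost surely on $\mathcal E$.

Optimality of $\lambda$ says that $\lambda_a$ minimizes $\|\lambda_a\|_1-\langle\lambda_a,c\rangle$. Thus $c\in\mathcal B$, the minimum is zero, and $\lambda_a$ vanishes wherever $|c_i|<1$. At a point as in part 2, we obtain $\ell_a=\tilde\ell_a\ge\tilde\ell_b\ge\ell_b$ for every $b$. □

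*Proof of Theorem 2.* Let $L=\varepsilon\min\{n,\sqrt n/\gamma\}$ for a small absolute constant $\varepsilon$. We construct a problem on which every menu with $\ln(2m)\le L$ fails somewhere. Since $M_1\ge2$, the theorem follows with $c_0=\varepsilon/2$.

**The problem.** Put $\kappa_1=300$ and $\kappa_2=12\kappa_1^2\gamma\sqrt L$. Norms and orthogonality in this proof refer to
$$\|(z,\sigma)\|^2=|z|^2/\kappa_1^2+|\sigma|^2/\kappa_2^2.$$
Let $G$ be a standard Gaussian for this norm.

Choose a finite symmetric grid in $[-1,1]$ containing $0$, $2\gamma$, $1/2$ and $1$. Make it so fine that rounding all coordinates to their nearest grid values moves a point of $\mathcal B$ by at most $e^{-L}/14$. The problem is uniform on the grid points that have a champion, with the champion as the answer.

**A wide cell.** Given a menu, take $a$, $C$ and $c$ from Proposition 3, and $V$ from Proposition 1. Then $\dim V\le L$, and $\|c\|^2\le2L$ by (F1).

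Call a coordinate *frozen* if $|c_i|>1/4$. Let $J$ be the set of players whose strength is frozen. Then $|J|\le32\kappa_1^2L$, and at most
$$32\kappa_2^2L=O(\gamma^2L^2)=O(\varepsilon^2n)$$
adjustments are frozen. Let $V'$ be obtained from $V$ by setting the frozen coordinates to zero.

Let $B_w$ be the block consisting of $z_w$ and the adjustments involving $w$. Put $\beta^2=8L/n\le1/4$. Call $w$ *free* if:

1. $B_w$ contains no frozen coordinate.
2. The restriction of $c$ to $B_w$ has norm at most $1/\kappa_1$.
3. The restriction of every $v\in V'$ to $B_w$ has norm at most $\beta\|v\|$.

Each coordinate belongs to at most two blocks, so the first two conditions exclude $O(\varepsilon n)$ players. For the third, consider the orthogonal projection onto $V'$. Its traces on the blocks sum to at most $2L$, and a violating block has trace above $\beta^2$. This excludes at most $n/4$ players. For small $\varepsilon$, at least two players are free.

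**Making a free player the champion.** Fix a free $w$. Let $d$ be supported on $B_w$ and chosen so that $c+d$ has
$$z_w=1,\qquad\sigma_{wj}=2\gamma\ \ (j\in J),\qquad\sigma_{wj}=0\ \ (j\notin J).$$
These prescribed values have squared norm $1/\kappa_1^2+4\gamma^2|J|/\kappa_2^2\le2/\kappa_1^2$. By condition 2, $\|d\|\le3/\kappa_1$.

We next correct $d$ to be orthogonal to $V$. For $v\in V'$, let $\bar v$ be its part outside $B_w$. Condition 3 gives $\|\bar v\|\ge\|v\|/2$. Hence $\bar v\mapsto-\langle v,d\rangle$ is a well-defined linear functional of norm at most $2\beta\|d\|$. Represent it by a vector $f$ in the space of the $\bar v$.

Then $f$ vanishes on $B_w$ and on the frozen coordinates, and $d+f\perp V$. Also
$$\|f\|\le6\beta/\kappa_1,\qquad\|d+f\|\le6/\kappa_1<1/48.$$
Every coordinate of $f$ has absolute value at most $6\beta\max\{1,\kappa_2/\kappa_1\}=O(\sqrt\varepsilon)$, which we may take to be at most $1/4$. Thus $c+d+f\in\mathcal B$.

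Round this point to a grid point $\xi$. Proposition 1 gives $\xi\in C$. Rounding preserves the values on $B_w$, the values $\pm1$, and the inequalities $z_j\le1/2$ for $j\notin J\cup\{w\}$. By Proposition 3, $a$ is a best item at $\xi$.

For $j\in J$, (1) gives $y_{wj}(\xi)\ge\sigma_{wj}/2=\gamma$. For every other $j\ne w$, it gives $y_{wj}(\xi)\ge2\gamma(1-1/2)=\gamma$. So $w$ is the champion at $\xi$.

The same item is therefore best for two different answers, and its label is wrong for one of them. □

**Remark 1.** The hard problem has very many beliefs, and this is necessary. If there are $N$ possible beliefs, apply Theorem 1 to the uniform distribution with $\delta<1/N$. This gives certainty with $O(\gamma^{-2}\log n\log(nN))$ bits.

## 6 Menus That May Fail

We now show that the shortlist is optimal, even for a buyer who will accept a very low confidence.

**Theorem 3.** *There are absolute constants $\varepsilon>0$ and $n_0$ with the following property. For $n\ge n_0$ and $n^{-1/300}\le\gamma\le1/32$, some problem with $n$ answers and margin $\gamma$ gives confidence less than $n^{-1/300}$ to every menu with*
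$$\ln m\le\varepsilon\gamma^{-2}\ln^2n.$$

Together with Theorem 1, this proves the tight bound in Section 1.2.

The hard problem hides the champion among about $\sqrt n$ strong players. Distinguishing it from them requires testing against about $\gamma^{-2}\log n$ strong opponents, each of which takes about $\log n$ bits to identify. The difficulty is that a menu need not work by such tests. It can also measure linear functions of the belief to very high precision. Proposition 1 lets us set these measurements aside. The full proof is in Appendix A.

The bound concerns disclosure as well as message length.

**Corollary 1.** *In the problem of Theorem 3, consider a menu of any size with confidence $\theta$. If the seller picks a best item $A$ by any deterministic rule, then, in nats,*
$$I(S;A\mid X)\ge(\theta-n^{-1/300})\,\varepsilon\gamma^{-2}\ln^2n-\ln n.$$

*Proof.* Let $L=\varepsilon\gamma^{-2}\ln^2n$, and keep only the items chosen with probability at least $e^{-L}$. This submenu has at most $e^L$ items. It succeeds whenever the original menu succeeds and $A$ was kept. By Theorem 3, a rarer item is chosen with probability at least $\theta-n^{-1/300}$. Hence $H(A)\ge(\theta-n^{-1/300})L$. Finally, $I(S;A\mid X)=H(A\mid X)\ge H(A)-\ln n$. □

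For small margins, no menu substantially improves on the knockout.

**Theorem 4.** *We have $\ln M_{3/4}(n,\gamma)=\Omega(\min\{n,\gamma^{-2}\})$.*

The proof is in Appendix B.

## 7 Conclusions

We have studied the disclosure needed to sell one of $n$ pairwise verifiable answers through a menu. At a fixed margin of at most $1/32$, the answer takes $\log_2n$ bits to state. In the worst case, it takes $\Theta(\log^2n)$ bits to elicit with any fixed confidence strictly between zero and one, and $\Omega(\sqrt n)$ bits to elicit with certainty.

Two gaps remain. At constant margin, we have not determined where the cost of certainty lies between $\sqrt n$ and $n$. For margins between $n^{-1/2}$ and $n^{-1/300}$, our bounds at confidence $3/4$ differ by a factor of at most $O(\log^2n)$.

## A Proof of Theorem 3

Put $K=n^{1/100}$, $\tau=1/K$, $\alpha=n^{-1/2}$ and $r=\sqrt n=K^{50}$. We take $n$ large throughout, so that $\ln m\le K/4$. A probability is *negligible* if it decreases faster than every power of $n$, uniformly over the margins and menus considered.

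### A.1 The Hard Problem

Let the strengths $z_i$ be independent Bernoulli variables of mean $\alpha$, and let $R=\{i:z_i=1\}$. Let the adjustments be independent and uniform on $[-1,1]$. Put $\zeta=(z,\sigma)$ and $\xi=\zeta+\tau g$, where $g$ is an independent standard Gaussian. Write $\Pr$ for this law and $\rho$ for the density of $\xi$.

Under a second law $\Pr^*$, choose $w$ uniformly and condition on $z_w=1$. Thus
$$\Pr{}^*(\mathcal E)=\frac1r\sum_w\Pr(\mathcal E\text{ holds for }w,\ z_w=1).\tag{2}$$
Events that are negligible under $\Pr$ remain so under $\Pr^*$.

Let $I_w$ be the set of adjustments involving $w$. Define $\Delta$, supported on $I_w$, by $\Delta_{wj}=4\gamma z_j-\sigma_{wj}$. The answer is $w$, and the belief is given by $\xi+\Delta$.

At $\zeta+\Delta$, every $y_{wj}$ equals $2\gamma$, and all entries have absolute value at most $2\gamma+1/2$. Adding $\tau g$ changes each entry by at most $\tau\|g\|_\infty$. This is at most $\gamma$ except with negligible probability, because $\gamma/\tau\ge n^{1/150}$. We discard that exception at the end.

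Fix a menu. Deleting duplicates cannot lower its confidence, so assume that the $\ell_a$ are distinct. Their cells $C_a$ then overlap only in null sets. Let $A$ be the best item at the *unmodified* point $\xi$. Put $\mu_a=\Pr(A=a)$ and $c_a=E[\xi\mid A=a]$ when $\mu_a>0$.

Call $a$ *common* if $\mu_a\ge2e^{-K}$. The other items have negligible total probability. For common $a$, Proposition 1 gives a subspace $V_a$ of dimension at most $K$. Let $P_a$ be the orthogonal projection onto it, and let $Q_a=I-P_a$.

### A.2 Two Estimates

The first estimate says that the cells have small surface area once their thin directions are ignored.

**Proposition 4.** *With $\nu$ denoting the outer unit normal,*
$$\sum_{a\text{ common}}\int_{\partial C_a}|Q_a\nu|\,\rho\le\frac{144\ln m}{\tau^2}=O(K^3).$$

*Proof.* On each facet of a cell of positive probability, $\langle x-c_a,\nu\rangle\ge0$. If $a$ is common, Proposition 1 improves this to $\langle x-c_a,\nu\rangle\ge(\tau/48)|Q_a\nu|$.

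The density $\rho$ is smooth and has Gaussian tails. Also $\int_{C_a}\nabla\rho=-\mu_aE[g\mid A=a]/\tau$. The divergence theorem gives
$$\begin{aligned}\sum_a\int_{\partial C_a}\langle x-c_a,\nu\rangle\rho&=\int_{\mathbb R^D}\operatorname{div}(x\rho)-\sum_a\Big\langle c_a,\int_{C_a}\nabla\rho\Big\rangle\\&=\frac1\tau\sum_a\mu_a\big\langle c_a-E\xi,\ E[g\mid A=a]\big\rangle.\end{aligned}$$
Here we used $\int\operatorname{div}(x\rho)=0$ and $Eg=0$. Apply (F1) with $b=2$ to $\xi-E\xi$, and with $b=1$ to $g$. The last expression is at most
$$\frac3\tau\sum_a\mu_a\ln\frac1{\mu_a}\le\frac{3\ln m}\tau.\qquad\square$$

The second estimate says that a linear test chosen without knowledge of $R$ often rates a random row at least as highly as the champion's row.

**Proposition 5.** *There is an absolute constant $c_1>0$ such that the following holds. Fix $q\in\mathbb R^{n-1}$, and let $z$ have independent Bernoulli coordinates of mean $\alpha$. Except with probability $\exp(-c_1\gamma^{-2}\ln^2n)$ over $z$, a uniform $U\in[-1,1]^{n-1}$ satisfies*
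$$\Pr{}_U\big(\langle q,U\rangle\ge4\gamma\langle q,z\rangle\big)\ge1/K.$$

*Proof.* Put $k=\lfloor\ln K/\ln11\rfloor$. Sort the coordinates of $q$ by decreasing absolute value, and deal them cyclically into $k$ piles. Let $W$ be the sum of the Euclidean norms of the piles. Applying (F2) independently to each pile gives
$$\Pr(\langle q,U\rangle\ge W/4)\ge11^{-k}\ge1/K.$$
It remains to show that $\langle q,z\rangle\le W/(16\gamma)$.

The $k$ largest coordinates contribute at most $W\le W/(32\gamma)$. Let $q'$ consist of the others, and assume that $q'\ne0$. Each coordinate in a pile is at least as large in absolute value as every coordinate dealt in the next round. Thus every pile has squared norm at least $|q'|^2/k$, and $W\ge\sqrt k\,|q'|$.

The mean of $\langle q',z\rangle$ is at most $\alpha\sqrt n\,|q'|=|q'|$. By (F3), this variable exceeds its mean by $t|q'|$ with probability at most $\exp(-t^2\ln n/4)$. Take $t=\sqrt k/(64\gamma)\ge1$. Outside this event,
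$$\langle q',z\rangle\le2t|q'|\le W/(32\gamma).$$
Since $k=\Theta(\ln n)$, the result follows. □

We set $\varepsilon=\min\{c_1/4,1\}$.

### A.3 Comparing the Two Beliefs

We show that the best item has nearly the same distribution at $\xi+\Delta$ as at $\xi$.

**Step 1: A path that resamples one row.** Let $\operatorname{tri}$ be a triangle wave of period 4, range $[-1,1]$ and slopes $\pm1$. Realize each adjustment in $I_w$ as the initial value of
$$\sigma_{wj}(t)=\operatorname{tri}(\phi_j+tv_j),\qquad0\le t\le1,$$
where $\phi_j$ is uniform on $[0,4)$ and $v_j$ is uniform on $[-2,2]$, all independently. Let $\Delta(t)=\sigma(t)-\sigma(0)$ on $I_w$, and zero elsewhere.

For each $t$, the point $\zeta+\Delta(t)$ has the law of $\zeta$. The velocity $\dot\Delta(t)$ is independent of that point, and has independent uniform coordinates in $[-2,2]$ on $I_w$. The final row $\sigma(1)$ is uniform and independent of $(\zeta,g)$.

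Let $\mathcal G$ be the event that $A$ is common, $|R|\le2r$, $|P_Ag|\le K$, and
$$|P_A\Delta|\le K^{-3},\qquad|P_A\Delta(t)|\le K^{-3}\ \text{ for all }t.\tag{3}$$
We claim that $\Pr^*(\neg\mathcal G)=O(K^{-39})$. The first three conditions fail with negligible probability, using a union bound over items for $|P_ag|\le K$.

For (3), let $\beta_{a,w}$ be the operator norm of restriction from $V_a$ to $I_w$. Since $\sum_w\beta_{a,w}^2\le2K$, equation (2) gives
$$\Pr{}^*(A\text{ is common and }\beta_{A,w}>K^{-5})\le2K^{11}/r=2K^{-39}.$$

For each $a,w$, choose an orthonormal basis of the restriction of $V_a$ to $I_w$. It has at most $K$ vectors. For any such vector $f$, both $\langle f,\Delta\rangle$ and $\langle f,\Delta(t)\rangle$ have mean at most one in absolute value. By Hoeffding's inequality, each exceeds $K/2$ in absolute value with probability $e^{-\Omega(K^2)}$.

Take a union bound over $a,w,f$ and times that are multiples of $1/n$. The path has speed at most $2\sqrt n$. So, except with negligible probability, all these inner products are at most $K$ in absolute value at all times. The projections in (3) then have norm at most $\beta_{A,w}K^{3/2}$, which proves the claim.

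Let $\psi$ be the density of $\tau g$. We will use the following consequence of its formula: if $|P_ag|\le K$, $v\in V_a$ and $|v|\le K^{-3}$, then
$$\psi(\tau g-v)\ge(1-2/K)\,\psi(\tau g).\tag{4}$$

**Step 2: Resampling rarely leaves the cell.** Fix a common $a$, and all the randomness except $g$. Suppose that $\xi\in C_a$ and $\xi+Q_a\Delta(1)\notin C_a$. Then $\xi=x-Q_a\Delta(t)$ for some $x\in\partial C_a$ and $t\in[0,1]$. This parametrization has Jacobian $|\langle Q_a\nu,\dot\Delta(t)\rangle|$.

At such a point, $\tau g-P_a\Delta(t)=x-\zeta-\Delta(t)$. By the area formula and (4), the probability that this occurs together with $\mathcal G$ is at most
$$2\cdot\mathbf 1_{|R|\le2r}\int_0^1\int_{\partial C_a}|\langle Q_a\nu,\dot\Delta(t)\rangle|\ \psi(x-\zeta-\Delta(t))\,dx\,dt,$$
where $dx$ is surface measure.

Averaging over the velocity bounds the inner product by $2|(Q_a\nu)_{I_w}|$. The point $\zeta+\Delta(t)$ has the law of $\zeta$, with the same set $R$. When $|R|\le2r$, Cauchy–Schwarz gives
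$$\frac1r\sum_{w\in R}|(Q_a\nu)_{I_w}|\le\frac2{\sqrt r}|Q_a\nu|.$$
Now use (2), sum over $a$, and apply Proposition 4:
$$\Pr{}^*\big(\mathcal G,\ \xi+Q_A\Delta(1)\notin C_A\big)\le\frac8{\sqrt r}\sum_{a\text{ common}}\int_{\partial C_a}|Q_a\nu|\rho=O(K^{-22}).\tag{5}$$

**Step 3: Creating a champion rarely leaves the cell.** For each common $a$, item $b$ and player $w$, consider
$$q=\big(Q_a\nabla(\ell_b-\ell_a)\big)_{I_w}.$$
These vectors are fixed by the menu, and there are at most $nm^2$ of them. By our choice of $\varepsilon$, Proposition 5 holds for all of them except with negligible probability.

Suppose that it does, that $A$ is common, and that $\xi+Q_A\Delta\notin C_A$. Some item $b$ is then strictly better than $A$ at that point. Replacing $\Delta$ by $\Delta(1)$ changes its advantage by
$$\langle q,\sigma(1)\rangle-4\gamma\langle q,z\rangle.$$
This is nonnegative with conditional probability at least $1/K$, and in that case $\xi+Q_A\Delta(1)\notin C_A$. Combining (5) with our bound on $\neg\mathcal G$ gives
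$$\Pr{}^*\big(A\text{ is common},\ \xi+Q_A\Delta\notin C_A\big)=O(K^{-21}).\tag{6}$$

**Step 4: Restoring the thin directions.** Fix a common $a$, and all the randomness except $g$. The points $\xi+Q_a\Delta$ and $\xi+\Delta$ differ by $P_a\Delta$. Translating $\tau g$ by $-P_a\Delta$ and using (4), we get
$$\Pr{}_g(\xi+\Delta\in C_a)\ge(1-2/K)\,\Pr{}_g\big(\mathcal G,\ A=a,\ \xi+Q_a\Delta\in C_a\big).$$
Sum over the common items whose label is not $w$. The events on the left are almost surely disjoint, and each is a failure of the menu.

By (2), the label of $A$ equals $w$ with probability at most $1/r$. Using (6) and the bound on $\neg\mathcal G$, the menu therefore fails with probability at least
$$(1-2/K)\big(1-1/r-O(K^{-21})\big)\ge1-3/K.$$

Discard the negligible exception from Section A.1, and pass to a finite sample as in Section 3.2. Every menu of the stated size then has confidence at most $4/K<n^{-1/300}$. □

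## B Proof of Theorem 4

Replace $n$ by $\min\{n,\lfloor1/(16\gamma^2)\rfloor\}$, so that $n\ge2$ and $\gamma\sqrt n\le1/4$. Let $Y$ be an antisymmetric matrix whose entries above the diagonal are independent and uniform on $[-1,1]$. Choose the answer $w$ uniformly, and replace row $w$ by $x^*=(\gamma,\dots,\gamma)$, adjusting column $w$ accordingly.

Let $A$ be the best item of smallest index at $Y$. With this tie-breaking rule, each item is chosen on a convex set. Put
$$\mu_a=\Pr(A=a),\qquad f_{a,w}(x)=\Pr(A=a\mid\text{row }w\text{ equals }x),$$
where the latter is defined as the normalized volume of a section of that set.

By the Brunn–Minkowski inequality, the set $\{x:f_{a,w}(x)>f_{a,w}(x^*)\}$ is convex. It omits $x^*$, so it lies on one side of a hyperplane through $x^*$. Since $|x^*|\le1/4$, (F2) shows that a uniform row $U$ satisfies $f_{a,w}(U)\le f_{a,w}(x^*)$ with probability at least $1/11$. Hence
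$$\big(\mu_a-f_{a,w}(x^*)\big)^+\le11\,E\big(\mu_a-f_{a,w}(U)\big)^+.$$
Sum over $a$, and apply Pinsker's and Jensen's inequalities. Replacing row $w$ changes the law of $A$ by at most $11\sqrt{H_w/2}$ in total variation, where $H_w=I(A;\text{row }w)$.

Order the independent entries $Y_e$. By independence and the chain rule,
$$H_w\le\sum_{e\text{ involving }w}I(A;Y_e\mid Y_{<e}).$$
Each entry involves two players, so $\sum_wH_w\le2I(A;Y)\le2\ln m$.

Before the replacement, the label of $A$ equals $w$ with probability $1/n$. The confidence is therefore at most
$$\frac1n+11\sqrt{\frac{\ln m}n}.$$
Pass to a finite sample with error at most $1/8$ for all menus of size at most $2^n$. Confidence $3/4$ then requires $\ln m\ge n/88^2$. □

## References

[1] A. Zohar, J. S. Rosenschein, Mechanisms for information elicitation, Artificial Intelligence 172 (2008).

[2] N. Lambert, Y. Shoham, Eliciting truthful answers to multiple-choice questions, in: ACM EC, 2009.

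[3] R. Frongillo, I. Kash, General truthfulness characterizations via convex analysis, arXiv:1211.3043.

[4] S. Borgwardt, R. Frongillo, Power diagram detection with applications to information elicitation, arXiv:1711.06207.

[5] N. Lambert, D. Pennock, Y. Shoham, Eliciting properties of probability distributions, in: ACM EC, 2008.

[6] R. Frongillo, I. Kash, Elicitation complexity of statistical properties, Biometrika 108 (2021).

[7] S. Hart, N. Nisan, Selling multiple correlated goods: revenue maximization and menu-size complexity, Journal of Economic Theory 183 (2019).

[8] M. Babaioff, Y. Gonczarowski, N. Nisan, The menu-size complexity of revenue approximation, in: STOC, 2017.

[9] R. Fadel, I. Segal, The communication cost of selfishness, Journal of Economic Theory 144 (2009).

[10] A. Rubinstein, J. Zhao, The randomized communication complexity of randomized auctions, arXiv:2104.11275.

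[11] M. Grigoriadis, L. Khachiyan, A sublinear-time randomized approximation algorithm for matrix games, Operations Research Letters 18 (1995).

[12] C. Daskalakis, C. Papadimitriou, On oblivious PTAS's for Nash equilibrium, in: STOC, 2009.

[13] P. Dworczak, G. Martini, The simple economics of optimal persuasion, Journal of Political Economy 127 (2019).

[14] S. Artstein-Avidan, A. Giannopoulos, V. Milman, Asymptotic Geometric Analysis, Part I, American Mathematical Society, 2015.

[15] F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, in: Geometric Aspects of Functional Analysis, 2003.

[16] D. Kane, The average sensitivity of an intersection of half spaces, in: STOC, 2014.

[17] S. Montgomery-Smith, The distribution of Rademacher sums, Proceedings of the American Mathematical Society 109 (1990).

[18] M. Kearns, L. Saul, Large deviation methods for approximate probabilistic inference, in: UAI, 1998. For a proof, see D. Berend, A. Kontorovich, On the concentration of the missing mass, Electronic Communications in Probability 18 (2013).

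[19] V. Vapnik, A. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory of Probability and Its Applications 16 (1971).

[20] M. Sion, On general minimax theorems, Pacific Journal of Mathematics 8 (1958).
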